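# A short proof of the prediction and regret guarantees for reward tail-guided search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qian and Mou (2026) predict the best-of-$N$ reward of a language model by fitting a Gaussian tail to a few samples, and use the prediction to drive Scaling-Law Guided (SLG) search. Their main theorem bounds the regret of this search against a full-information oracle, and rests on an error bound for the predictor. We give a short proof of both results. The only concentration tool is Bernstein's inequality for four i.i.d. averages, and the regret bound then needs only a union bound. The algorithms, rates and parameter ranges are unchanged, and the moment assumption is weaker. We also supply a step that the original proof omits: SLG ranks states at one budget but exploits the winner at another.

## 1 Introduction

A simple way to spend more computation at test time is to draw $N$ responses from a language model and keep the one with the highest reward. When responses can be continued from several partial solutions, one must also decide which of them deserves the budget. Li, Qian and Mou (2026), cited below as LQM, decide by extrapolating the upper tail of each reward distribution from $m$ pilot samples. They prove that the extrapolation error has order $\sqrt{\log N/m}$ (their Theorem 1). They then show that the search loses $O(\log N/\sqrt m)$ against an oracle with budget $\lfloor N/2m\rfloor$ (their Theorem 2).

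Two difficulties account for the length of their argument. First, the predictor uses the samples above a *random* threshold. LQM locate the threshold with the Dvoretzky–Kiefer–Wolfowitz inequality, bound the derivatives of truncated Gaussian moments, and prove concentration for the randomly truncated sample (their Lemmas 1–3 and Proposition 2). Second, they bound the regret by the *expected largest estimation error*. This requires a tail integration, a Cauchy–Schwarz step, and second moments of the estimator (their Lemma 5).

This note avoids both routes. Its contributions are as follows.

- **Four fixed averages control the predictor.** Measure rewards from the true quantile. A sample misclassified by the empirical threshold is then close to zero, so it barely affects the first two moments. This replaces the three lemmas and the proposition by one lemma, with no conditioning on the threshold.
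- **A union bound controls the regret.** However wrong the estimates are, a bad choice costs at most the spread of the *true* values. No moment of the estimator is needed.
- **The proof covers the algorithm as specified.** SLG ranks states by $\hat V_N$, whereas Appendix D of LQM analyzes ranking by $\hat V_{N-Km}$, where $K$ is the number of states. A short lemma on Gaussian maxima closes this gap.

Section 2 describes the model. Sections 3 and 4 state the prediction and regret theorems, and Section 5 discusses their scope. The complete proofs are in Appendices A and B.

**Notation.** The variables $Z,Z_1,Z_2,\dots$ are independent standard normals, with density $\phi$ and distribution function $\Phi$. We write $w_+=\max(w,0)$ and $E(j)=\mathbb E\max_{i\le j}Z_i$, and recall that $0\le E(j)\le\sqrt{2\log j}$. The letter $C$, and the constants implicit in $O(\cdot)$ in the appendices, depend only on the tail fraction $\alpha$ and may change between occurrences.

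### 1.1 Related work

**Tail-guided search.** The model, both algorithms and both theorems are due to LQM, and we know of no proof other than theirs. Our bias estimate, Lemma 2(ii), keeps the computation of their Lemma 4. The same authors later applied the tail model to post-training (Li, Qian and Mou, 2026b). SLG is an explore-then-commit method of the kind studied for extreme bandits (Carpentier and Valko, 2014; Achab et al., 2017). Analyzing uniform exploration by a union bound is standard (Even-Dar et al., 2006).

**Tail statistics and order statistics.** Expressing a tail mean through excesses over a quantile is familiar from conditional value-at-risk (Rockafellar and Uryasev, 2000). The closest precedent for our Lemma 1 is Kolla et al. (2019). They locate the empirical quantile using two values of the empirical distribution function, and split the empirical tail mean into an i.i.d. average and a threshold remainder. We apply a cruder, pointwise form of that splitting to the mean and variance together. The monotonicity behind Lemma 3 is a classical property of spacings under an increasing hazard rate (Barlow and Proschan, 1966; see also Boucheron and Thomas, 2012). We prove everything that we use from these works.

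## 2 Problem setup

**States and values.** A prompt generates i.i.d. intermediate states $s_1,s_2,\dots$. Given the states, rollouts are independent, and a rollout from $s$ yields a reward $R_s$ with distribution function $F_s$. Define
$$
V_j(s)=\mathbb E\Big[\max_{i\le j}R_s^{(i)}\,\Big|\,s\Big],\qquad \rho(s)=\big(\mathbb E[R_s^2\mid s]\big)^{1/2},
$$
where the $R_s^{(i)}$ are independent rewards from $s$. The value $V_j(s)$ is nondecreasing in $j$.

**Prediction and search objectives.** The prediction problem is to estimate $V_N(s)$ from $m$ rewards. The search problem is to design an algorithm $\mathcal A$ that makes $N$ rollouts and has a large expected best reward, denoted $V_N(\mathcal A)$.

## 3 Predicting scaling laws from the tail

### 3.1 Tail assumption

Fix a state $s$ and $\alpha\in(0,1)$.

**Assumption 1 (Gaussian tail).** Let $r_\alpha=F_s^{-1}(1-\alpha)$. On $[r_\alpha,\infty)$, the law of $R_s$ agrees with $\mathcal N(\mu,\sigma^2)$ for some $\mu=\mu(s)$ and $\sigma=\sigma(s)>0$. Also $\rho(s)<\infty$.

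We use the constants
$$
p=\alpha/2,\qquad a=\Phi^{-1}(1-\alpha),\qquad z=\Phi^{-1}(1-p),\qquad \lambda=\phi(z)/p,\qquad v=1+z\lambda-\lambda^2 .
$$
Thus $r_\alpha=\mu+\sigma a$ and $z>\max(a,0)$. The numbers $\lambda$ and $v>0$ are the mean and variance of $Z$ given $Z\ge z$.

### 3.2 Statistical estimation

**Algorithm 1 (tail extrapolation, LQM).** The input is $m$ rewards from $s$ and a budget $N$.

1. Take an empirical $(1-p)$-quantile $\hat r$. That is, at most a fraction $p$ of the rewards are $>\hat r$, and at least a fraction $p$ are $\ge\hat r$.
2. Compute the empirical mean $\hat\mu_{\rm tail}$ and standard deviation $\hat\sigma_{\rm tail}$ of the rewards that are $\ge\hat r$.
3. Set $\hat\sigma=\hat\sigma_{\rm tail}/\sqrt v$ and $\hat\mu=\hat\mu_{\rm tail}-\lambda\hat\sigma$.
4. Return $\hat V_N(s)=\hat\mu+\hat\sigma E(N)$.

**Theorem 1.** *Suppose Assumption 1 holds and $\rho(s)^2\le C_R$. There are constants $c_1=c_1(\alpha)$ and $c_2=c_2(\alpha,C_R)$ with the following property. If $N\ge1$, $\delta\in(0,\frac12)$ and $m\ge c_1\log(1/\delta)$, then with probability at least $1-\delta$,*
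$$
|\hat V_N(s)-V_N(s)|\le c_2\Big\{\sqrt{\frac{\log N\cdot\log(1/\delta)}{m}}+(1-\alpha)^N\Big\}.
$$

The proof is in Appendix A. The statement implies Theorem 1 of LQM, which has the larger term $(1-\alpha/2)^N$ and lets the constants depend on $\sigma$ as well.

## 4 Scaling-Law Guided search

For the search problem, the tail assumption must hold across states.

**Assumption 2.** Almost every state satisfies Assumption 1 with the same $\alpha$, and $0<\sigma_{\min}\le\sigma(s)\le\sigma_{\max}<\infty$. Averaged over the random state, $\mathbb E[\rho(s)^2]\le C_R$.

This is weaker than Assumption 2 of LQM, which asks for $\rho(s)^2\le C_R$ at *every* state and also for $\mathbb E[\mu(s)^2]\le M_\mu$.

### 4.1 The search algorithm

**Algorithm 2 (SLG search, LQM).** The input is a budget $N$, a width $K$ and a pilot size $m$.

1. Generate states $s_1,\dots,s_K$.
2. Draw $m$ rewards from each $s_i$, and compute $\hat V_N(s_i)$ by Algorithm 1.
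3. Choose a state $\hat s$ with the largest $\hat V_N$, and draw $N-Km$ further rewards from it.
4. Return the best response seen.

### 4.2 Regret analysis

**Definition 1 (full-information oracle).** With budget $j$, the oracle $\mathcal A^*$ generates $j$ states, chooses one with the largest true value $V_j$, and makes $j$ rollouts from it. Hence $V_j(\mathcal A^*)=\mathbb E\max_{i\le j}V_j(s_i)$.

**Theorem 2.** *Under Assumption 2 there are constants $c_0,c>0$, depending only on $(\alpha,\sigma_{\min},\sigma_{\max},C_R)$, with the following property. If $N\ge4(m+1)$, $m\ge c_0\log N$ and $K=\lfloor N/2m\rfloor$, then*
$$
V_N(\mathcal A_{\rm SLG})\ \ge\ V_{\lfloor N/2m\rfloor}(\mathcal A^*)-c\,\frac{\log N}{\sqrt m}.
$$
*If $\rho(s)^2\le C_R$ for every state, as LQM assume, the condition $m\ge c_0\log N$ can be dropped.*

The proof is in Appendix B. The statement contains Theorem 2 of LQM.

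## 5 Discussion

The estimation error, divided by $\sigma$, obeys a bound that depends only on $\alpha$ (Lemma 1). The size $\rho(s)$ of the rewards enters the regret only through an exponentially small bias and an event of probability at most $N^{-2}$. This is why an averaged moment bound suffices.

The weaker assumption covers more models. By Lemma 2(i), a uniform bound on $\rho(s)$ forces $\mu(s)$ to be bounded. It therefore excludes normally distributed means, such as those in the example of LQM's Section 4.2.2. Assumption 2 above admits them.

We have not optimized the constants; in particular, our $c_0$ is exponential in $\sigma_{\max}/\sigma_{\min}$. We also do not revisit the further results that LQM obtain under additional assumptions on the states (their Proposition 1 and Corollaries 1–2).

## Appendix A Proof of Theorem 1

We compare both $\hat V_j(s)$ and $V_j(s)$ with the Gaussian value
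$$
L_j(s)=\mu(s)+\sigma(s)E(j).
$$
We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.8). There is an absolute constant $b>0$ such that, for i.i.d. variables $X_1,\dots,X_m$ with $\mathbb E e^{|X_1|/4}\le2$,
$$
\mathbb P\Big(\Big|\frac1m\sum_{i=1}^m X_i-\mathbb EX_1\Big|>t\Big)\le2e^{-bmt^2}\qquad(0\le t\le1).\tag{1}
$$

### A.1 Estimation error

**Lemma 1.** *Under Assumption 1 there is $c_1=c_1(\alpha)$ such that, if $\delta\in(0,\frac12)$ and $m\ge c_1\log(1/\delta)$, then with probability at least $1-\delta$,*
$$
|\hat\mu-\mu|+|\hat\sigma-\sigma|\le C\sigma\sqrt{\log(1/\delta)/m}.
$$

*Proof.* Put $W=(R_s-\mu)/\sigma-z$, and let $\tau=(\hat r-\mu)/\sigma-z$ be the empirical threshold in the same units. Write $P_m$ for averages and frequencies over the sample. Set
$$
\kappa=\frac{\phi(z+1)}2,\qquad \varepsilon=\frac2\kappa\sqrt{\frac{\log(1/\delta)}{bm}},
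$$
and take $c_1$ large enough that $\varepsilon\le\min(1,z-a)$. On $[-\varepsilon,\infty)$ the law of $W$ is then that of $Z-z$. In particular, $\mathbb P(W\ge0)=p$, and the density of $W$ on $[-\varepsilon,\varepsilon]$ lies between $2\kappa$ and $1$.

The four variables
$$
\mathbf 1\{W\ge\varepsilon\},\qquad \mathbf 1\{W\ge-\varepsilon\},\qquad W_+,\qquad W_+^2
$$
lie between $0$ and $1+W_+^2$, and
$$
\mathbb Ee^{(1+W_+^2)/4}\le\mathbb Ee^{(1+Z^2)/4}=e^{1/4}\sqrt2<2 .
$$
By (1), all four sample means are within $\kappa\varepsilon$ of their expectations, except with probability at most $8\delta^4\le\delta$. We argue deterministically on this event.

The two indicators give
$$
p-2\varepsilon\le P_m(W\ge\varepsilon)<p<P_m(W\ge-\varepsilon)\le p+2\varepsilon.\tag{2}
$$
By definition, $P_m(W>\tau)\le p\le P_m(W\ge\tau)$. So (2) forces $|\tau|\le\varepsilon$, and then also $|P_m(W\ge\tau)-p|\le2\varepsilon$.

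The conditions $w\ge\tau$ and $w\ge0$ can disagree only when $|w|\le\varepsilon$. Therefore
$$
\big|w^j\mathbf 1\{w\ge\tau\}-w_+^j\big|\le\varepsilon\qquad(w\in\mathbb R,\ j=1,2).
$$
Averaging over the sample, we find that the vectors
$$
\hat H=\big(P_m[W^j\mathbf 1\{W\ge\tau\}]\big)_{j=0,1,2}
\qquad\text{and}\qquad
H=\big(p,\ \mathbb EW_+,\ \mathbb EW_+^2\big)
$$
differ by at most $2\varepsilon$ in each coordinate.

It remains to pass from moments to the mean and standard deviation. Let
$$
\Psi(h_0,h_1,h_2)=\Big(h_1/h_0,\ \sqrt{h_2/h_0-(h_1/h_0)^2}\Big),
$$
so that
$$
\Psi(H)=(\lambda-z,\ \sqrt v),\qquad
\Psi(\hat H)=\Big(\frac{\hat\mu_{\rm tail}-\mu}\sigma-z,\ \frac{\hat\sigma_{\rm tail}}\sigma\Big).
$$
The point $H$ depends only on $\alpha$. Since $p,v>0$, the map $\Psi$ is smooth near $H$, hence Lipschitz on a fixed ball around it. After enlarging $c_1$, this ball contains $\hat H$. Thus
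$$
\hat\mu_{\rm tail}=\mu+\sigma\lambda+O(\sigma\varepsilon),\qquad \hat\sigma_{\rm tail}=\sigma\sqrt v+O(\sigma\varepsilon).
$$
Step 3 of Algorithm 1 now gives $\hat\sigma=\sigma+O(\sigma\varepsilon)$ and $\hat\mu=\mu+O(\sigma\varepsilon)$. ∎

*Remark.* Other common conventions give the same result. An interpolated quantile satisfies the inequalities in Step 1 up to $1/m$, which for large $c_1$ is below the margin $\kappa\varepsilon$ in the strict inequalities of (2). Using the unbiased sample variance multiplies $\hat\sigma_{\rm tail}$ by $1+O(1/m)=1+O(\varepsilon)$.

### A.2 Bias error

**Lemma 2.** *Under Assumption 1,*

*(i) $|\mu|+\sigma\le C\rho(s)$;*

*(ii) $|V_j(s)-L_j(s)|\le C\rho(s)(1-\alpha)^j$ for every $j\ge1$.*

*Proof.* Part (i) follows from
$$
\rho(s)^2\ge p\,\mathbb E[R_s^2\mid R_s\ge\mu+\sigma z]=p\big((\mu+\sigma\lambda)^2+\sigma^2v\big).
$$
For (ii), let $G$ be the distribution function of $\mathcal N(\mu,\sigma^2)$. The functions $F_s$ and $G$ agree above $r_\alpha$, and both are at most $1-\alpha$ below it. Hence
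$$
|V_j(s)-L_j(s)|=\Big|\int_{-\infty}^{r_\alpha}(G^j-F_s^j)\Big|\le(1-\alpha)^{j-1}\int_{-\infty}^{r_\alpha}(G+F_s).
$$
The last integral equals $\sigma\,\mathbb E(a-Z)_++\mathbb E(\mu+\sigma a-R_s)_+$, which is at most $C\rho(s)$ by (i). ∎

### A.3 Proof of Theorem 1

On the event of Lemma 1,
$$
|\hat V_N(s)-L_N(s)|\le C\sigma\big(1+\sqrt{2\log N}\big)\sqrt{\log(1/\delta)/m}.\tag{3}
$$
Add the bound of Lemma 2(ii), and use $\sigma\le C\rho(s)\le C\sqrt{C_R}$. For $N\ge2$ this is the claim. For $N=1$, the right side of (3) is at most $C\sqrt{C_R}$ and is absorbed by the term $c_2(1-\alpha)$. ∎

## Appendix B Proof of Theorem 2

SLG ranks states at budget $N$, but the winner receives only $n=N-Km$ further rollouts. The difference $E(N)-E(n)$ has order $(\log N)^{-1/2}$, which exceeds the allowed regret when $m\gg\log^3N$. The next lemma lets us offset it against the oracle's smaller budget.

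**Lemma 3.** *For integers $k,n,N$ with $2\le2k\le n\le N\le2n$,*
$$
E(N)-E(k)\ \ge\ \big(E(N)-E(n)\big)\log\frac n{2k}.
$$

*Proof.* The function $g(x)=(1-\Phi(x))/\phi(x)=\int_0^\infty e^{-xu-u^2/2}\,du$ is decreasing, and $\max_{i\le j}Z_i$ has density $j\Phi^{j-1}\phi$. So for $j\ge2$ the numbers
$$
d_j:=j\big(E(j)-E(j-1)\big)=\int_{\mathbb R} j\Phi^{j-1}(1-\Phi)=\mathbb E\,g\Big(\max_{i\le j}Z_i\Big)
$$
are positive and nonincreasing. Therefore
$$
E(N)-E(n)\le d_n\sum_{j=n+1}^N\frac1j\le d_n,
\qquad
E(N)-E(k)\ge d_n\sum_{j=k+1}^n\frac1j\ge d_n\log\frac n{2k}.
$$
Combining the two bounds proves the lemma. ∎

*Proof of Theorem 2.* With $c_1$ from Lemma 1, set
$$
A=2e^{\sigma_{\max}/\sigma_{\min}},\qquad c_0=\max(3c_1,A),\qquad n=N-Km,\qquad k=\lfloor n/A\rfloor .
$$
The hypotheses give $N\ge8$, $K\ge2$, $m\ge A$ and $Km\le N/2\le n$. Hence $k\ge K$ and $k\ge N/(4A)$. Define
$$
\Delta=\max_{i\le K}L_N(s_i)-L_N(\hat s),\qquad S=\sum_{i=1}^K\rho(s_i),
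$$
and note that $\mathbb ES\le N\sqrt{C_R}$.

**Step 1: reduction to $\Delta$.** Give SLG and the oracle the same $K$ states. The last $n$ rollouts of SLG are fresh draws from $\hat s$, so
$$
\mathrm{Reg}:=V_K(\mathcal A^*)-V_N(\mathcal A_{\rm SLG})\le\mathbb E\Big[\max_{i\le K}V_K(s_i)-V_n(\hat s)\Big].\tag{4}
$$
Since $\log(n/2k)\ge\sigma_{\max}/\sigma_{\min}$, Lemma 3 gives
$$
\sigma_{\min}\big(E(N)-E(k)\big)\ge\sigma_{\max}\big(E(N)-E(n)\big).
$$
Consequently, for every $i$,
$$
L_k(s_i)-L_n(\hat s)\le L_N(s_i)-L_N(\hat s)\le\Delta .
$$
In (4), use $V_K\le V_k$, and then replace $V_k,V_n$ by $L_k,L_n$ using Lemma 2(ii). This yields
$$
\mathrm{Reg}\le\mathbb E\Delta+C(1-\alpha)^k\,\mathbb ES.\tag{5}
$$

**Step 2: the union bound.** Condition on the states, and apply (3) to each with $\delta=N^{-3}$. This is allowed because $m\ge3c_1\log N$. With conditional probability at least $1-N^{-2}$,
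$$
|\hat V_N(s_i)-L_N(s_i)|\le\eta:=C\sigma_{\max}\frac{\log N}{\sqrt m}\qquad\text{for all }i\le K .
$$
On this event $\Delta\le2\eta$, because $\hat s$ maximizes $\hat V_N$. In every case, Lemma 2(i) gives
$$
\Delta\le2\max_{i\le K}|L_N(s_i)|\le CS\sqrt{\log N},
$$
a bound that depends only on the states. Thus $\mathbb E\Delta\le2\eta+CN^{-2}\sqrt{\log N}\,\mathbb ES$, and (5) becomes
$$
\mathrm{Reg}\le C\sigma_{\max}\frac{\log N}{\sqrt m}+C\sqrt{C_R}\,\Big(\frac{\sqrt{\log N}}N+N(1-\alpha)^{N/(4A)}\Big).
$$
The expression in parentheses is at most $c'/\sqrt N$ for some $c'=c'(\alpha,A)$. Since $m\le N$, this proves the first assertion.

For the second assertion, suppose that $\rho(s)^2\le C_R$ at every state and that $m<c_0\log N$. Inequality (4) still holds, and Lemma 2 gives $|V_j(s)|\le C\sqrt{C_R\log N}$ for $1\le j\le N$. Hence
$$
\mathrm{Reg}\le C\sqrt{C_R\log N}\le C\sqrt{c_0C_R}\,\frac{\log N}{\sqrt m},
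$$
which completes the proof. ∎

*Remark.* For the ranking by $\hat V_n$ analyzed in Appendix D of LQM, take $k=n$ and define $\Delta$ using $L_n$. The same proof then needs neither Lemma 3 nor $\sigma_{\min}$, and works with $c_0=3c_1$.
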